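# RANDOMIZED PREDICTION WITHIN $O(d)$ OF THE MINIMAX BRIER REGRET, IN NEARLY LINEAR TIME PER ROUND

Claude

*Autonomous unpublished manuscript*

Given $d\ge2$ probability forecasts for each term of a binary sequence, the regret of a predictor is its total squared error minus that of the best fixed convex combination of the forecasts. We show that the minimax regret over $n$ rounds is $\frac{d-1}{4}\log(1+n/d^2)$ to within $4d$. We construct a randomized predictor whose regret, with probability at least $1-\delta$, never exceeds this expression by more than $8d$. It uses $O(d\log^{20}(nd/\delta))$ operations of real arithmetic in round $n$, for every $n$. The data may depend on its past random draws, though not on the current ones.

*Key words and phrases.* Combining forecasts, Brier score, minimax regret, randomized computation.

**1. Introduction and summary.** We work in the setting of Foster (1991). The data are a sequence $R_1,R_2,\dots$ of zeros and ones. Before $R_t$ is revealed, $d\ge2$ given predictors announce forecasts $f(t)=[f_1(t),\dots,f_d(t)]^T\in[0,1]^d$. Using these and the past, we must announce our own forecast $S(t)\in[0,1]$. Let $B$ be the simplex of probability vectors in $\mathbb R^d$.

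DEFINITION. The *regret* of $S$ against $w\in B$ is

$$\operatorname{Reg}_n(S,w)=\sum_{t=1}^n(R_t-S(t))^2-\sum_{t=1}^n(R_t-w^Tf(t))^2 .$$

DEFINITION. A *randomized* predictor may draw random numbers. The pair $(f(t),R_t)$ may then depend on everything before round $t$, including earlier draws, but is fixed before the draws of round $t$.

We count as one operation an arithmetic step on real numbers, a comparison, a memory access, a square root, an exponential, a logarithm, or a uniform or normal draw.

Foster proved that penalized least squares over $B$ has regret at most $2+d\log d(n+1)$. Our goal is to bring both the regret and the work per round close to their least possible values. Put

$$\rho(n)=\frac{d-1}{4}\log\Big(1+\frac{n}{d^2}\Big).$$

No method can guarantee expected regret below $\rho(n)-1.3d$ (Lemma 1), and reading $f(t)$ takes $d$ operations. Theorem 1 gives a randomized predictor with regret at most $\rho(n)+8d$ with high probability. Its work in every round is $d$ times a power of a logarithm. Theorem 2 gives regret at most $\rho(n)+4d$ deterministically, at quadratic average cost. Neither predictor knows $n$. Unlike Foster's, their forecasts need not be convex combinations of the $f_i(t)$.

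The ridge forecaster of Vovk (2001) and Azoury and Warmuth (2001) gives regret $\frac d4\log(1+n/(4d))+d$ in this problem, with order $d^2$ operations per round. Gerchinovitz and Yu (2014) found the scale $n/d^2$. Their bound, for $n>4d^2$, is $8d\log(1+\sqrt n/d)+d/4$, and comes from a computationally inefficient method. Online Newton methods [Hazan, Agarwal and Kale (2007)] have been brought down to order $d^2$ per round [Wang, Zhao and Zhou (2026), Bai, Zhang and Zhang (2026)]. Sketched versions are faster, but their bounds depend on the data having nearly low rank [Luo, Agarwal, Cesa-Bianchi and Langford (2016)]. Jiang, Peng and Weinstein (2023) maintain a least squares fit in nearly linear average time over long sequences. They control the relative error of the fit, not the regret.

**2. Exploring regret.** Choose any numbers $c_t\in[0,1]$, called *anchors*, and put

$$r_t=R_t-c_t,\qquad x_t=f(t)-c_t\mathbf 1 .$$

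For $w\in B$ we have $R_t-w^Tf(t)=r_t-w^Tx_t$. Hence

$$\operatorname{Reg}_n(S,w)=\sum_{t\le n}\big[(R_t-S(t))^2-r_t^2\big]+2w^T\sum_{t\le n}r_tx_t-\sum_{t\le n}(w^Tx_t)^2. \tag{1}$$

EXAMPLE. The exponentiated gradient predictor EG [Kivinen and Warmuth (1997)] forecasts $c_t=p_t^Tf(t)$. Here $p_t\in B$ is the vector of exponential weights for the losses $(1-r_jf_i(j))/2\in[0,1]$, $j<t$. With learning rate $(8\log d/t)^{1/2}$, exponential weights has regret at most $(2n\log d)^{1/2}+(\log d/8)^{1/2}$ for linear losses in $[0,1]$ [Cesa-Bianchi and Lugosi (2006), Theorem 2.3]. Thus, for all $w\in B$,

$$2w^T\sum_{t\le n}r_tx_t\le8\sqrt{n\log d}\le d+\frac{16\,n\log d}{d}. \tag{2}$$

EG uses $O(d)$ operations per round, and it may be run on any subsequence of the rounds.

The last form of (2) converts time into regret. If a slow predictor needs many rounds to finish a computation, EG can take those rounds at a price of $16\log d/d$ each. Before using this, we find how small the regret could be.

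LEMMA 1. *For every $n$ and every method, randomized or not, there are a fixed sequence $(f(t),R_t)_{t\le n}$ and a $w\in B$ for which*

$$E\operatorname{Reg}_n(S,w)\ge\frac{d-1}{4}\log\Big(1+\frac{n}{160d^2}\Big)\ge\rho(n)-1.3d .$$

PROOF. Like Gaillard, Gerchinovitz, Huard and Stoltz (2019), we use the van Trees inequality [Gill and Levit (1995)]. Consider a smooth model with a real parameter and a smooth prior density which vanishes at the ends of its interval. The inequality says that the mean squared error of any estimator is at least $1/(\bar I+I_0)$. Here $\bar I$ is the prior mean of the Fisher information and $I_0$ is the information of the prior.

Let $k=d-1$. Draw $u_1,\dots,u_k$ independently with density $2d\sin^2(\pi du)$ on $[0,1/d]$, for which $I_0=4\pi^2d^2$. Put $w=(u,1-\sum u_i)$. Let $\xi_t$ be independent and uniform on $\{-1,1\}^k$, and let $\hat u_t$ be the mean of $u$ given $(\xi_j,R_j)_{j<t}$. Define

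$$f_d(t)=\tfrac12-\tfrac14\hat u_t^T\xi_t,\qquad f_i(t)=f_d(t)+\tfrac14\xi_{t,i}\quad(i\le k).$$

These lie in $[0,1]$. Let $R_t=1$ with probability

$$p_t=w^Tf(t)=\tfrac12+\tfrac14(u-\hat u_t)^T\xi_t\in[\tfrac14,\tfrac34].$$

Given what the predictor knows, $R_t$ is a fair coin. The expected regret in round $t$ is therefore at least

$$\Delta_t=E(p_t-\tfrac12)^2=\tfrac1{16}E|u-\hat u_t|^2 .$$

Write $J_t=\Delta_1+\dots+\Delta_t$. On $[\frac14,\frac34]$ we have $1/(p(1-p))\le4+24(p-\frac12)^2$. So the first $t-1$ rounds carry mean information at most $(t-1+6J_{t-1})/4$ about each $u_i$. Apply van Trees with the other coordinates fixed, and then Jensen's inequality, to get

$$\Delta_t\ge\frac{k}{4(t-1+6J_{t-1}+16\pi^2d^2)} .$$

For $W_t=t+6J_t+16\pi^2d^2+3k/2$, this reads $W_t\le W_{t-1}(1+4\Delta_t/k)$. Hence $J_n\ge\frac k4\log(W_n/W_0)$, where $W_n\ge W_0+n$ and $W_0\le160d^2$. The data and $w$ are independent of the predictor's draws, so some realization of them gives expected regret at least $J_n$. Finally, $\frac14\log160<1.3$. □

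**3. Results.** The main theorem says that the bound of Lemma 1 can be approached at little more than the cost of EG.

THEOREM 1. *Let $d\ge2$ and $0<\delta\le\frac12$. There is a randomized predictor $S$ with the following properties, for data as in Section 1.*

(i) *With probability at least $1-\delta$, for all $n$ and all $w\in B$,*

$$\operatorname{Reg}_n(S,w)\le\frac{d-1}{4}\log\Big(1+\frac n{d^2}\Big)+8d .$$

(ii) *Whatever the draws, round $n$ takes at most $Cd\log^{20}(nd/\delta)$ operations, where $C$ is an absolute constant. There is no preprocessing.*

(iii) *Whatever the draws, $\operatorname{Reg}_n(S,w)\le8\sqrt{n\log d}+2$ for all $n$ and all $w\in B$.*

By (iii), every realization of $S$ is as strong, in Foster's sense, as every convex combination of the $f_i$. The proof of the theorem follows five claims. The first two concern a modification of ridge regression, and the other three make it fast.

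A ridge penalty of order $d^2|w|^2$ produces the right logarithm, but costs order $d^2$ at a vertex of $B$. We begin with this penalty and relax it one coordinate at a time. A coordinate is relaxed only after it has earned enough to pay for the change. The idea of raising a learning rate out of past earnings appears in Streeter and McMahan (2012).

DEFINITION. The *ledger* consists of a matrix $G$, vectors $b,s\in\mathbb R^d$ and positive numbers $\sigma_1,\dots,\sigma_d$. Initially $G=dI$, $b=s=0$ and $\sigma_i=d/2$.

Let $D=\operatorname{diag}(\sigma_i^2)$ and $H=G+D$. Let the columns of $F$ be an orthonormal basis of $\mathbf 1^\perp$. Put

$$P=F(F^THF)^{-1}F^T,\qquad\|x\|^2=x^TPx=\max_{u\perp\mathbf 1}(2u^Tx-u^THu).$$

Let $v$ maximize $2w^T(b+s)-w^THw$ subject to $\mathbf 1^Tw=1$. Explicitly, $v=w_0+P(b+s-Hw_0)$ with $w_0=\mathbf 1/d$. Two operations change the ledger.

*Adding* $\zeta xx^T$, where $\zeta\ge0$, replaces $G$ by $G+\zeta xx^T$. The *size* of the addition is $\nu=\log(1+\zeta\|x\|^2)$.

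*Depositing* $\theta$ adds $DP\theta$ to $s$ and $\theta-DP\theta$ to $b$. Then each coordinate with $|s_i|\ge\sigma_i$ is *reset*: $s_i$ becomes $0$ and $\sigma_i$ is halved.

Quantities attached to an operation are evaluated just before it. We have $P\mathbf 1=0$ and $|F^Tx_t|^2=|F^Tf(t)|^2\le d/4$. So the maximum formula gives, with $e_i$ the coordinate vectors,

$$\|x\|^2\le x^TG^{-1}x,\qquad\|e_i\|^2\le\sigma_i^{-2},\qquad\|x_t\|^2=\|f(t)\|^2\le\tfrac14. \tag{3}$$

Our first claim bounds the last two terms of (1).

CLAIM A. *Consider a sequence of operations, containing $N$ resets, in which every deposit has $\|\theta\|\le\frac12$ and $v^T\theta\le0$. Suppose that at the end $G\preceq adI+\sum_{t\le n}x_tx_t^T$, where $a$ is $1$ or $2$. Then for all $w\in B$,*

$$2w^T\sum\theta-\sum_{t\le n}(w^Tx_t)^2+\frac14\sum\nu-\sum\|\theta\|^2\le\rho(n)+(3+a)d-\frac N2 .$$

PROOF. Define

$$\Phi=\max_{\mathbf 1^Tw=1}(2w^Tb-w^TGw)+s^TD^{-1}s .$$

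Initially $\Phi=-1$. An addition cannot raise $\Phi$, and a reset lowers it by at least $1$.

Consider a deposit, before its resets. Let $w^*$ attain the maximum in $\Phi$, so that $v=w^*+P(s-Dw^*)$. For $u\perp\mathbf 1$ we have $u^THP=u^T$, and hence $u^T(\theta-DP\theta)=u^TGP\theta$. The maximum in $\Phi$ therefore grows by

$$2w^{*T}(\theta-DP\theta)+\theta^TPGP\theta .$$

The other term grows by $2s^TP\theta+\theta^TPDP\theta$. Since $PHP=P$, the total growth is $2v^T\theta+\|\theta\|^2$. Thus at the end

$$\Phi\le-1+\sum\|\theta\|^2-N .$$

Next, $|(DP\theta)_i|\le\sigma_i(\theta^TPDP\theta)^{1/2}\le\sigma_i/2$, so $|s_i|$ never exceeds $3\sigma_i/2$. The $i$th coordinate of $\sum\theta-b$ is the present $s_i$ plus the values discarded at resets. Its absolute value is at most $\frac32\cdot\frac d2(1+\frac12+\cdots)=\frac32d$. For $w\in B$ we also have $w^TGw\le ad+\sum(w^Tx_t)^2$. Therefore

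$$2w^T\sum\theta-\sum(w^Tx_t)^2\le(3+a)d+\Phi .$$

Finally, an addition raises $\log\det F^THF$ by $\nu$. A reset multiplies the determinant by $1-\frac34\sigma_i^2\|e_i\|^2\ge\frac14$. Bounding the final determinant by means of the trace,

$$\sum\nu\le N\log4+(d-1)\log\Big(1+\frac4{d+4}+\frac n{(d-1)(d+4)}\Big)\le2N+4+4\rho(n).$$

Combine the last three displays. □

DEFINITION. In an *exact round*, the anchor $c_t$ is the point of $[0,1]$ nearest to $v^Tf(t)$. Put $\ell=\|x_t\|^2$ and $\mu=\ell/(1+\ell)$, and forecast $(1-\mu)c_t+\mu/2$. Then add $x_tx_t^T$, and after that deposit $r_tx_t$.

The shrinkage toward $\frac12$ is that of the Vovk–Azoury–Warmuth forecaster.

CLAIM B. *The deposit in an exact round has $\|\theta\|\le\frac12$ and $v^T\theta\le0$. The squared error of the forecast is at most $r_t^2+\nu/4-\|\theta\|^2$.*

PROOF. The choice of anchor gives $r_tv^Tx_t=(R_t-c_t)(v^Tf(t)-c_t)\le0$. The addition divides both $v^Tx_t$ and $\|x_t\|^2$ by $1+\ell$. Hence $v^T\theta\le0$ and $\|\theta\|^2=\mu r_t^2\le\frac14$. By convexity the squared error is at most $(1-\mu)r_t^2+\mu/4$, and $\mu\le\log(1+\ell)=\nu$. □

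An exact round costs at least order $d^2$. To avoid this, we keep the ledger fixed during blocks of rounds and estimate quadratic forms by sampling. Let $\Lambda$ be a large power of two, and put

$$\varepsilon=\Lambda^{-2},\qquad K=\Lambda^6,\qquad m=d\Lambda^9 .$$

Draw independent standard normal vectors $U_1,\dots,U_m\in\mathbb R^d$. The *table* of a matrix $Q=AA^T$ is the list $a_i=AU_i$. To *estimate* $x^TQx$, draw $\Lambda^6+1$ independent uniform indices and take the median of the values $|a_i^Tx|$. Divide by $(1-\varepsilon/8)z_0$, where $z_0$ is the median of the absolute value of a standard normal, and square the result. This takes $O(d\Lambda^6)$ operations. The device of sampling from a stored table that works for all $x$ is due to Cherapanamjeri and Nelson (2020).

CLAIM C. *Let $d\ge\Lambda$, with $\Lambda$ sufficiently large. With probability at least $1-e^{-\Lambda}$, the $U_i$ are good in the following sense. For all $A$ and $x$, with $y=x^TAA^Tx$,*

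$$\frac1m\sum_i(a_i^Tx)^2\le(1+\varepsilon)y,\qquad\frac1m\sum_i\min\{(a_i^Tx)^2,\,y/\varepsilon\}\ge(1-\varepsilon)y, \tag{4}$$

*and the estimate lies in $[y,(1+\varepsilon)y]$ with probability at least $1-e^{-\Lambda}$ over the indices.*

PROOF. We may assume that $g=A^Tx$ is a unit vector. We use two standard facts [Vershynin (2018), Chapters 7 and 8], in which $c$ and $C$ are positive absolute constants. First, an $m\times d$ standard normal matrix has norm above $\sqrt m+\sqrt d+z$ with probability at most $2e^{-cz^2}$. Taking $z=\varepsilon\sqrt m/8$ gives the first part of (4).

Second, the largest difference between empirical and true probabilities of half-spaces has mean at most $C\sqrt{d/m}=C\Lambda^{-9/2}$. By the bounded differences inequality, it is at most $\varepsilon^2/8$ except with probability $e^{-cd\Lambda}$. On this event, for every unit $g$, the empirical distribution function of $|U_i^Tg|$ is within $\varepsilon^2/4$ of that of $|Z|$, where $Z$ is standard normal. Integrating tails,

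$$\frac1m\sum_i\min\{(U_i^Tg)^2,1/\varepsilon\}\ge E\min\{Z^2,1/\varepsilon\}-\frac\varepsilon4\ge1-\frac{\varepsilon EZ^4}4-\frac\varepsilon4=1-\varepsilon .$$

Also, at most a fraction $\frac12-c\varepsilon$ of the $|U_i^Tg|$ lie on each side of the interval $(1\pm\varepsilon/8)z_0$. By Hoeffding's inequality, the sample median misses this interval with probability at most $2e^{-2c^2\Lambda^2}$. □

We keep tables of $P$ and $G^{-1}$. Their initial factors $A$ are multiples of $I-\mathbf 1\mathbf 1^T/d$ and of $I$. An addition changes each $AA^T$ to $A(I+\zeta gg^T)^{-1}A^T$, where $g=A^Tx$. A reset does the same to $P$, with $x=e_i$ and $\zeta=-\frac34\sigma_i^2$. In both cases $1+\zeta|g|^2>0$, and $(I+\zeta gg^T)^{-1/2}=I-\beta gg^T$ for a scalar $\beta$. So $A$ is updated in $O(d^2)$ operations and its table in $O(md)$.

We can now define a predictor $S_0$. Its rounds are either *active* or *busy*. In the $j$th active round, $\Lambda$ is the least power of two which is at least $C_0\log(jd/\delta)$, where $C_0$ is a large absolute constant. Active rounds with the same $\Lambda$ form a *stage*. A stage is *fast* if $\Lambda^{10}\le d$. The fast stages come first, and every round after them is exact.

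A fast stage begins with new $U_i$, new tables and $\theta=0$. Each of its active rounds proceeds as follows.

1. Compute an estimate $\hat\ell$ of $\ell_t=\|f(t)\|^2$. If $\hat\ell\ge1/K$, the round is *heavy*. In that case use the forecast of EG as both forecast and anchor, set $\zeta_t=1-3\varepsilon$, and go to step 4 once $R_t$ is known.

2. Otherwise the round is *light*. Let $c_t$ be the point of $[0,1]$ nearest to $v^Tf(t)$. Compute an estimate $\hat h$ of $h_t=x_t^TG^{-1}x_t$. Draw a uniform entry $a_i$ of the table of $P$, and put
$$z_t=(1+3\varepsilon)\,[a_i^T\theta]\;a_i^Tx_t,\qquad\mu_t=(1+5\varepsilon)\hat\ell ,$$
where $[\,\cdot\,]$ denotes truncation to $[-\tau,\tau]$, with $\tau=2\sqrt\varepsilon$. Forecast the point of $[0,1]$ nearest to $c_t+z_t+\mu_t(\frac12-c_t)$.

3. Add $r_tx_t$ to $\theta$. Let $q_t=\min\{1,K\hat h\}$. Set $\zeta_t=(1-3\varepsilon)/q_t$ with probability $q_t$, and $\zeta_t=0$ otherwise. Estimate $\|\theta\|^2$, and declare an *overflow* if the estimate exceeds $\varepsilon^2$.

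4. If $\zeta_t>0$, or there is an overflow, or the stage ends, *close the block*: deposit $\theta$, add $\zeta_tx_tx_t^T$, and set $\theta=0$.

A *job* is a computation of $O(md)$ operations. Building the tables takes $d$ jobs. Closing a block, including the updates of $v$ and the tables, takes one job plus one for each reset. Each job is spread over $\lceil d/\Lambda^{10}\rceil$ busy rounds, and the next active round occurs when no job remains. A single copy of EG forecasts all busy and heavy rounds, and sees no others.

In the next two claims, $t$ counts active rounds only. Put

$$\Gamma_t=2dI+\sum_{j\le t}x_jx_j^T,\qquad V_t=\sum_j(\zeta_j-1+2\varepsilon)x_jx_j^T,$$

where $V_t$ is defined in fast stages and its sum runs over the current stage up to $t$. A *failure* is a draw of the $U_i$ which is not good, an estimate outside its interval, or a violation of $V_t\preceq\varepsilon\Gamma_t$.

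The choice of $\zeta_t$ is the online row sampling of Cohen, Musco and Pachocki (2016). Goranci, Kyng, Probst Gutenberg, Zhao and Zöcklein (2026) showed that such sampling works for adaptively chosen rows. We need a one-sided version with changing accuracy, and include a proof.

CLAIM D. *The probability of any failure is at most $\delta/2$. Until the first failure, $G\preceq\Gamma_t$ after round $t$. Without failures, a fast stage raises $\log\det G$ by at most $d\Lambda$ and has at most $3d\Lambda^7$ rounds with $\zeta_t>0$.*

PROOF. Suppose no failure has occurred. Let $X_k$ be the sum of $x_jx_j^T$ so far in fast stage $k$, and let $\varepsilon_k$ be its accuracy. During the fast stages,

$$G\preceq dI+\sum_k\big[(1-2\varepsilon_k)X_k+\varepsilon_k(2dI+X_1+\dots+X_k)\big]\preceq\Gamma_t ,$$

because $\sum_{i\ge k}\varepsilon_i\le2\varepsilon_k\le\frac12$. Exact rounds add the same matrix to $G$ and $\Gamma_t$.

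By the trace bound, $\log\det G$ has grown by at most $d\log(2+t/d)\le d\Lambda$. In a fast stage, a round with $\zeta_t>0$ has $\zeta_tx_t^TG^{-1}x_t\ge1/(2K)$. This follows from the choice of $q_t$ in a light round and from (3) in a heavy one. Such a round raises $\log\det G$ by at least $1/(3K)$, which gives the count.

It remains to bound the probability of a first failure. For this purpose, omit from $V_t$ each term for which a failure occurred before $\zeta_j$ was chosen. Let $\eta=\varepsilon K$ and

$$W_t=\operatorname{tr}\exp\big(\eta\,\Gamma_t^{-1/2}V_t\Gamma_t^{-1/2}\big).$$

The eigenvalues of $\Gamma^{-1/2}V\Gamma^{-1/2}$ are the max-min values of $u^TVu/u^T\Gamma u$. Replacing $\Gamma_t$ by the smaller $\Gamma_{t-1}$ cannot lower a positive eigenvalue, and each nonpositive eigenvalue contributes at most $1$ to $W_t$. So, with $V_{t-1}=0$ at the start of a stage,

$$W_t\le d+\operatorname{tr}\exp\big(\eta\,\Gamma_{t-1}^{-1/2}V_{t-1}\Gamma_{t-1}^{-1/2}+Y\big).$$

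Here $Y=\eta(\zeta_t-1+2\varepsilon)gg^T$ with $g=\Gamma_{t-1}^{-1/2}x_t$, or $Y=0$ if the term is omitted.

Condition on everything before the choice of $\zeta_t$. We show that $Ee^Y\preceq I$. If the term is omitted, or $x_t=0$, or the round is heavy, or $q_t=1$, then $Y\preceq0$. Otherwise $|g|^2\le h_t\le q_t/K$, so $\eta\zeta_t|g|^2\le\varepsilon$. Since $e^y\le1+(1+\varepsilon)y$ on $[0,\varepsilon]$,

$$Ee^{\eta\zeta_t|g|^2}\le e^{(1+\varepsilon)(1-3\varepsilon)\eta|g|^2}\le e^{(1-2\varepsilon)\eta|g|^2},$$

which proves the assertion.

The Golden–Thompson inequality, $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$ for symmetric matrices, now gives $EW_t\le(t+1)d$. A violation of $V_t\preceq\varepsilon\Gamma_t$ forces $W_t>e^{\eta\varepsilon}=e^{\Lambda^2}$. Each active round involves at most one draw of the $U_i$ and three estimates. By Markov's inequality and Claim C, the probability of a failure is at most

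$$\sum_{t\ge1}\big(4+(t+1)d\big)\Big(\frac\delta{td}\Big)^{C_0}\le\frac\delta2 .\qquad\square$$

The ledger charges $\|\theta\|^2$ for a block. The next claim shows that the corrections $z_t$ earn this amount, with a small surplus. For a light round, put $\nu_t=\log(1+\zeta_t\ell_t)$.

CLAIM E. *With probability at least $1-\delta$, there is no failure and the following hold at all times. Every block has $\|\theta\|\le2\varepsilon$ and $v^T\theta\le0$, and*

$$\sum_{\rm light}\big[(R_t-S_0(t))^2-r_t^2\big]\le\sum_{\rm light}\big(\tfrac14+110\varepsilon\big)\nu_t-\sum_{\rm blocks}(1+\varepsilon)\|\theta\|^2+\log\frac2\delta .$$

*Here $\theta$ is the final value in a closed block and the present value in an open one.*

PROOF. Suppose no failure has yet occurred. A light round starts with $\|\theta\|\le\varepsilon$ and has $\ell_t<1/K=\varepsilon^3$. So it ends with $\|\theta\|\le2\varepsilon$. As in Claim B, $r_tv^Tx_t\le0$. Since $v$ is fixed during a block, $v^T\theta\le0$.

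Let $\phi$ be Huber's function, equal to $y^2$ for $|y|\le\tau$ and to $2\tau|y|-\tau^2$ otherwise. It satisfies

$$\phi(y)\ge\min\{y^2,\tau^2\},\qquad\phi(y+h)\le\phi(y)+2[y]h+h^2 .$$

Using the table of $P$, define

$$\Psi(\theta)=\frac{1+3\varepsilon}m\sum_i\phi(a_i^T\theta).$$

Then $\Psi(0)=0$. Because $\tau^2\ge\|\theta\|^2/\varepsilon$, the second part of (4) gives

$$\Psi(\theta)\ge(1+3\varepsilon)(1-\varepsilon)\|\theta\|^2\ge(1+\varepsilon)\|\theta\|^2. \tag{5}$$

Let $E_t$ denote expectation given the past, $f(t)$, $R_t$, $\hat\ell$ and $\hat h$. By the first part of (4),

$$\Delta\Psi:=\Psi(\theta+r_tx_t)-\Psi(\theta)\le2r_tE_tz_t+\mu_tr_t^2,\qquad E_tz_t^2\le5\varepsilon\ell_t. \tag{6}$$

Let $y_t=z_t+\mu_t(\frac12-c_t)$ and $L_t=(R_t-S_0(t))^2-r_t^2$. Since $\mu_t\le(1+7\varepsilon)\ell_t$, we have $E_ty_t^2\le11\varepsilon\ell_t$. Expanding $(R_t-\frac12)^2=\frac14$ gives $2r_t(\frac12-c_t)\ge r_t^2-\frac14$. Therefore

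$$L_t\le-2r_tz_t+\mu_t(\tfrac14-r_t^2)+y_t^2,\qquad|L_t|\le2|y_t| .$$

Whether or not $q_t=1$, we have $\zeta_t\ell_t\le1/K$. Hence $E_t\nu_t\ge(1-4\varepsilon)\ell_t$ and $E_t\nu_t^2\le\varepsilon\ell_t$.

Put $Y_t=L_t-(\frac14+110\varepsilon)\nu_t$, so that $Y_t^2\le8y_t^2+\nu_t^2$. Combining these bounds with (6),

$$E_t(Y_t+Y_t^2)\le-\Delta\Psi+\ell_t\Big(\frac{1+7\varepsilon}4+100\varepsilon-\big(\tfrac14+110\varepsilon\big)(1-4\varepsilon)\Big)\le-\Delta\Psi. \tag{7}$$

With or without failures, $Y_t\le1$, and $e^y\le1+y+y^2$ for $y\le1$. Thus

$$\exp\sum_{\rm light}\big(Y_t-E_t(Y_t+Y_t^2)\big)$$

is a nonnegative supermartingale. With probability at least $1-\delta/2$ it never exceeds $2/\delta$. Intersect this event with the absence of failures, sum (7) over each block, and use (5). □

PROOF OF THEOREM 1. We first bound the regret of $S_0$. If there is no fast stage, (1) and Claims A and B give the bound $\rho(n)+4d$. Otherwise, work on the event of Claim E. Fix $n$, which now counts all rounds. For the analysis, regard all pending jobs as finished, and deposit $\theta$ if a block is open.

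Let $n_0$ be the number of rounds given to EG. These contribute zero to the first sum in (1), and (2) bounds their contribution to the second. The remaining terms $r_tx_t$ add up to the sum of the deposits.

In a light round, $\nu_t$ is at most the size of the addition in step 4, because resets can only enlarge the norm. By (3), $\nu_t$ is also at most the increase in $\log\det G$. So the terms $110\varepsilon\nu_t$ total at most $110d/\Lambda$ in each stage. Claims B and E, together with Claim A for $a=2$, now give

$$\operatorname{Reg}_n(S_0,w)\le\rho(n)+6d+\log\frac2\delta+\sum_{\rm fast\ stages}\frac{110d}\Lambda+\Big[\frac{16n_0\log d}d-\frac N2-\sum_{\rm blocks}\varepsilon\|\theta\|^2\Big].$$

To bound the bracket, assign each heavy round to the job that closes its block. A job then accounts for at most $3d/\Lambda^{10}$ rounds of EG. It contributes at most $48\log d/\Lambda^{10}\le\Lambda^{-9}$ to the first term. There are three cases.

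- A reset is paid for by its share of $N/2$.
- A closing after an overflow is paid for by its block, for which $\varepsilon\|\theta\|^2\ge\varepsilon^3/2=\Lambda^{-6}/2$.
- By Claim D, a stage has at most $d+1+3d\Lambda^7\le4d\Lambda^7$ other jobs. They contribute at most $4d/\Lambda^2$.

The values of $\Lambda$ are distinct powers of two, each at least $C_0$. So $\sum(110d/\Lambda+4d/\Lambda^2)\le d/2$. Since the first stage is fast, $\log(2/\delta)\le\Lambda\le d/2$ for its $\Lambda$. Thus

$$\operatorname{Reg}_n(S_0,w)\le\rho(n)+7d .$$

Next we count operations. An active round of a fast stage takes $O(d\Lambda^6)$, and a busy round takes $O(m\Lambda^{10})=O(d\Lambda^{19})$. An exact round has at most $d$ resets and occurs only when $d<\Lambda^{10}$. It therefore takes $O(d^3)=O(d\Lambda^{20})$. None of these counts assumes the absence of failures, and in round $n$ we have $\Lambda=O(\log(nd/\delta))$.

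Finally, run a second copy of EG on all rounds. Let $S$ average its forecast and that of $S_0$, with weights proportional to $\exp(-\frac12\times\text{past squared error})$. The total error of this average exceeds that of either component by at most $2\log2$ [Cesa-Bianchi and Lugosi (2006), Section 3.3]. Since $2\log2<2\le d$, this proves (i) and (ii). Together with (1) and (2), it proves (iii). □

If quadratic cost is acceptable, no randomization is needed.

THEOREM 2. *Let $S$ be the deterministic predictor for which every round is exact. For every $d\ge2$, every data sequence, every $n$ and every $w\in B$,*

$$\operatorname{Reg}_n(S,w)\le\frac{d-1}4\log\Big(1+\frac n{d^2}\Big)+4d .$$

*The first $n$ rounds take $O(d^2(n+d))$ operations. The minimax regret lies between $\rho(n)-1.3d$ and $\rho(n)+4d$.*

PROOF. By (1), Claim B and Claim A with $a=1$, the regret is at most $\rho(n)+4d-N/2$. It is also at least $-n$, so $N=O(n+d)$. Each addition, deposit and reset takes $O(d^2)$ operations. Lemma 1 supplies the lower bound. □

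EXAMPLE. Let $n=d^3$ and $d\to\infty$. The bounds of Foster and of Gerchinovitz and Yu are both asymptotic to $4d\log d$, and the ridge bound to $\frac12d\log d$. The bounds of Theorems 1 and 2 are asymptotic to $\frac14d\log d$, as is that of Lemma 1. The upper and lower bounds agree in this way whenever $n/d^2\to\infty$.

For $n$ much smaller than $d^2$, the additive term dominates, and we do not claim the optimal order. The exponent $20$ has not been optimized, so the saving in time is an asymptotic statement for large $d$.
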